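# Can a Two-Layer ReLU Network Be Trained in Almost Linear Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that fits $n$ examples needs about $n$ parameters, and backpropagation visits every parameter for every example, so training costs about $n^2$ operations. A line of work lowers the cost of an iteration by giving the neurons a large bias, so that few of them fire. Its total running times are still at least quadratic in $n$. We give a data-independent initialization of a two-layer ReLU network on $\mathbb R^d$ for which stochastic gradient descent (SGD) can be run exactly in total time $d\,n^{1+o(1)}$, including all preprocessing. First, for every data distribution on the sphere, SGD competes with every bounded Gaussian-smoothed function, and its sample size has the optimal exponent. Second, SGD memorizes any $n$ unit vectors with pairwise inner products at most $\rho$, with vanishing average error, at width $n^{1/(1-\rho)+o(1)}$. Below this exponent, no gradient method started from a sparse data-independent initialization beats guessing in the worst case. Third, on random inputs, normalized SGD interpolates arbitrary labels at a linear rate with $n^{1+o(1)}$ parameters.

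## 1 Introduction

The cost of training is usually the number of parameters times the number of examples processed. When the model grows with the data, this cost is quadratic. Large systems try to avoid it through sparsity. Hashing-based training [CMF+20], product-key memories [LSR+19] and mixtures of very many experts [He24] all evaluate only a few neurons per input.

Theory has approached the problem through the neural tangent kernel (NTK) [JGH18]. For a two-layer network of width $m$ and $n$ examples in $\mathbb R^d$, one pass over the data costs $mnd$. Song, Yang and Zhang [SYZ21] showed that training still converges when the ReLU is shifted so that only $m^{4/5}$ neurons fire. Their work and its successors [HSWZ22, ALS+23] make an iteration sublinear in $m$. The width is a large polynomial in $n$, however, so the total time remains far above $n^2$. Daniely [Dan20] reaches nearly the smallest possible width on random data, but his network is dense and the time is $\widetilde O(n^2)$.

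These works leave the basic question open:

<p align="center"><i>Can a gradient method train a ReLU network, from a data-independent initialization, in about the time that it takes to read the data?</i></p>

There are three obstacles. The firing neurons must be found without trying them all, even in the first pass. The network must remain trainable when only $n^{o(1)}$ neurons fire. Finally, it should generalize, since a hash table already memorizes in linear time.

We answer the question positively. Our contributions are as follows.

- We prove that SGD learns in almost linear time. The guarantee is agnostic, distribution-free and dimension-free, and the exponent of the sample size is optimal among all algorithms.
- We prove that SGD memorizes worst-case separated data in almost linear time, and we determine the exact width exponent at which sparse networks can do so.
- We prove that on random data, almost linear time and an almost minimal number of parameters can be achieved together.

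Our network differs from that of [SYZ21] in its initialization and scaling, and we also train the biases. Each weight vector is still standard Gaussian, but different neurons are dependent, and the output weights are large. All results are asymptotic, with $n^{o(1)}$ factors of the form $\exp(O(\log^{2/3}n))$ in the upper bounds.

## 2 Related Work

**Fast training.** Brand, Peng, Song and Weinstein [BPSW21] obtain $\widetilde O(mnd+n^3)$ time per iteration for a second-order method. The cost in [SYZ21] is $\widetilde O(m^{4/5}nd)$ per iteration, after preprocessing that is exponential in $d$. Alman et al. [ALS+23] reduce the preprocessing to $O(mnd)$, and give a conditional lower bound for detecting firing neurons in the worst case. Hu et al. [HSWZ22] obtain amortized cost $m^{1-\Omega(1)}nd+n^3$. Yang et al. [YJZ+24] sharpen the convergence analysis for large biases. None of these gives subquadratic total time.

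**Memorization and sparse models.** Rarely firing random neurons go back to Kanerva's memory [Kan88]. Vershynin [Ver20] uses them to bound the capacity of deep networks. Baykal et al. [BDP+22] approximate Lipschitz functions with hashed experts. Jelassi et al. [JMB+25] show that a mixture of experts can represent $n$ random labeled examples with $\widetilde O(\sqrt{nd})$ active parameters. We need $d\,n^{o(1)}$ active parameters on average, and we find them by a gradient method.

**Product codes.** Sums of one Gaussian vector per block are the sparse superposition codes of Joseph and Barron [JB12]. Becker, Ducas, Gama and Laarhoven [BDGL16] list-decode random product codes for near neighbor search, and show that they lose only a subexponential factor in collision probability. Our search procedure is essentially theirs. Product keys [LSR+19] use two blocks inside a neural network. We need a different property from near neighbor search: the firing neurons must estimate the integral of an arbitrary bounded function. This is close to importance sampling [CD18] and blockwise channel simulation [HPH19].

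**Kernel regime and smoothed learning.** Paired neurons with large output weights keep a network close to its linearization [COB19, Dan20]. We use this device, and we compare SGD with a randomly sampled predictor as in [RR08]. Our benchmark functions are those of randomized smoothing [CRK19]. Chandrasekaran et al. [CKK+24] study agnostic learning against smoothed concepts of low intrinsic dimension, using polynomial regression.

## 3 Sparse Networks with Product Initialization

Inputs lie on the unit sphere $S^{d-1}$. We write $\tilde x=(x,-1)$ and $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=0$. Arithmetic operations, comparisons, and Gaussian or uniform samples have unit cost.

Throughout, $b$ is larger than a suitable absolute constant, and
$$\varepsilon=e^{-b^{2/3}},\qquad K=e^{13b^{4/3}},\qquad c=2b^{1/3}.$$
We always take $b=O(\sqrt{\log n})$, so that $K=n^{o(1)}$.

### 3.1 The network

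**Definition 3.1 (Network function).** For parameters $\theta_r=(w_r,s_r)\in\mathbb R^{d+1}$, fixed signs $a_r\in\{\pm1\}$ and a fixed multiplier $A>0$, let
$$f_\theta(x)=A\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle-s_r).$$
Neuron $r$ *fires* on $x$ if $\langle w_r,x\rangle>s_r$.

**Definition 3.2 (Product initialization).** Let
$$J=\lceil b^{2/3}\rceil,\qquad D=\lceil e^{b^2/(2J)}\rceil,\qquad M=D^J,\qquad L=\lceil e^{10b^{4/3}}\rceil .$$
A *table* consists of the following independent random variables:

- a shift $s$, uniform on $[b-c,b+c]$;
- keys $k_{j,i}\sim\mathcal N(0,I_d)$ for $j\in[J]$ and $i\in[D]$.

For each $\alpha\in[D]^J$, the table contributes two neurons with opposite signs. Both have shift $s$ and weight
$$w_\alpha=J^{-1/2}\sum_{j=1}^J k_{j,\alpha_j}.$$
The initialization $\theta(0)$ is the union of $L$ independent tables.

Thus $f_{\theta(0)}=0$, and every weight has law $\mathcal N(0,I_d)$. We also have
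$$e^{b^2/2}\le M\le 2^Je^{b^2/2},\qquad m=2LM\le Ke^{b^2/2}.\tag{1}$$
We store only the tables and the displacements of neurons that have moved. The width may therefore exceed the running time.

### 3.2 Training

**Definition 3.3 (SGD).** Let $P$ be a distribution of examples $(x,y)$. Let $\ell(\cdot,y)\ge0$ be convex and $1$-Lipschitz, with $\mathbb E\,\ell(0,y)<\infty$. Put $\mathrm{Risk}(f)=\mathbb E_P\,\ell(f(x),y)$. Given independent examples $(x_t,y_t)\sim P$, SGD sets
$$\theta(t+1)=\theta(t)-\frac{\eta}{A^2}\,\ell'(f_{\theta(t)}(x_t),y_t)\,\nabla_\theta f_{\theta(t)}(x_t),$$
where $\ell'$ is a subgradient. Its output $\hat f$ is $f_{\theta(t)}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Definition 3.4 (Normalized SGD).** Given a training set, each step picks a uniform index $i\in[n]$ and sets
$$\theta\leftarrow\theta-(f_\theta(x_i)-y_i)\frac{\nabla_\theta f_\theta(x_i)}{\|\nabla_\theta f_\theta(x_i)\|^2}.$$
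The step is skipped if the gradient is zero.

### 3.3 Smoothed functions

**Definition 3.5.** For measurable $g:\mathbb R^d\to[-1,1]$ and $\xi\sim\mathcal N(0,I_d)$, let
$$S_bg(x)=\mathbb E\,g(bx+\xi),\qquad \|g\|_b^2=e^{b^2/2}\,\mathbb E\,g(\xi)^2\le e^{b^2/2}.$$

The functions $S_bg$ are all the $[-1,1]$-valued functions smoothed by noise $\mathcal N(0,b^{-2}I_d)$. For example, let $h(x)=\psi(Wx)$, where $\psi$ is $1$-Lipschitz with values in $[-1,1]$, such as a network of any depth. Taking $g(w)=h(w/b)$ gives $|S_bg-h|\le\|W\|_F/b$.

## 4 Training in Almost Linear Time

### 4.1 Results for learning

**Theorem 4.1 (Learning).** *Given*

- *any dimension $d$, and any $P$ and $\ell$ as in Definition 3.3,*
- *a number of steps $T\ge1$,*

*run SGD from the product initialization with $\eta=\varepsilon/(4K)$ and $A=K^2T^2$. Then for every measurable $g:\mathbb R^d\to[-1,1]$,*
$$\mathbb E\,\mathrm{Risk}(\hat f)\le \mathrm{Risk}(S_bg)+\varepsilon+\frac{K^2\|g\|_b^2}{T}.$$
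*The expected total time, including initialization, is $O(dK^2T)$. Evaluating $\hat f$ at a fixed input takes expected time $O(dK^2)$.*

*In particular, one pass over $n=\lceil K^3e^{b^2/2}\rceil$ examples gives expected risk at most $\inf_g\mathrm{Risk}(S_bg)+2\varepsilon$, in expected time $d\,n^{1+o(1)}$.*

For labels $\pm1$, take $\ell(u,y)=|u-y|/2$, clip $\hat f$ to $[-1,1]$ and round it randomly. The resulting classifier has error at most $2\varepsilon$ above the Bayes error of predicting $y$ from $x+\xi/b$.

The polynomial multiplier can be avoided. If each $\theta_r$ is projected after every step onto the ball of radius $1/A$ around $\theta_r(0)$, the theorem holds with $A=K^2$.

The exponent $b^2/2$ cannot be improved.

**Theorem 4.2 (Lower bound for learning).** *Let $d\ge2b^4$, $\ell(u,y)=|u-y|$ and $N=\lfloor e^{(b-3)^2/2}/40\rfloor$. Consider any learner such that either*

- *it uses at most $N/8$ examples, or*
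- *its predictor is determined by its random seed and at most $N/8$ further bits.*

*Then for some $P$, its expected risk is at least $\inf_g\mathrm{Risk}(S_bg)+1/8$.*

Here $N=n^{1-o(1)}$ for the sample size $n$ of Theorem 4.1. A successful learner that reads a fixed-size model in full for every example therefore spends $n^{2-o(1)}$ bit operations.

### 4.2 Results for memorization

We call $x_1,\dots,x_n\in S^{d-1}$ *$\rho$-separated* if $\langle x_i,x_j\rangle\le\rho$ for all $i\ne j$. In the upper bounds below, $n$ is sufficiently large, and constants depend only on an upper bound for $1/(1-\rho)$.

**Theorem 4.3 (Memorization).** *Given*

- *$\rho$-separated inputs, where $0\le\rho<1$,*
- *arbitrary labels $y\in[-1,1]^n$,*

*run SGD with absolute loss on uniformly sampled training examples. There are choices of $b,T,\eta,A$, depending only on $n$ and $\rho$, such that*
$$\mathbb E\,\frac1n\sum_{i=1}^n|\hat f(x_i)-y_i|\le3e^{-\log^{1/3}n}.$$
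*The width is $n^{1/(1-\rho)+o(1)}$ and the expected total time is $d\,n^{1+o(1)}$. On any fixed input, $n^{o(1)}$ neurons fire in expectation.*

Call a training rule *gradient-based* if a neuron that initially fires on no training input never fires on one later. Such a neuron has zero gradient. The definition therefore covers gradient descent, SGD, momentum and Adam, with any loss, any step sizes and both layers trained. It does not assume the kernel regime.

**Theorem 4.4 (The width exponent is sharp).** *Fix $\rho\in(0,1)$ and $0<\mu<1/(1-\rho)$. There are a constant $\kappa>0$ and a random training set in dimension $\lceil\log^4n\rceil$, with labels $\pm1$, for which the following holds. Take any random two-layer ReLU network such that*

- *it is independent of the training set,*
- *its width is at most $n^\mu$,*
- *on every unit input, at most $n^\kappa$ neurons fire in expectation.*

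*Then with probability $1-o(1)$, the inputs are $\rho$-separated, and every network reached by a gradient-based rule misclassifies at least a $1/2-o(1)$ fraction of them.*

One frozen layer of random Fourier features [RR07] removes the dependence of the width and time on the separation.

**Corollary 4.5.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have pairwise distances at least $\delta$, for any $\delta>0$. After a data-independent layer of $O(\log^3n)$ Fourier features, with probability $1-o(1)$, Theorem 4.3 holds with $n^{1+o(1)}$ trained parameters and expected time $O(nd\log^3n)+n^{1+o(1)}$.*

### 4.3 Results for interpolation

**Theorem 4.6 (Interpolation).** *Suppose that one of the following holds:*

- *(a) the inputs are $\rho$-separated, where $0\le\rho<1$;*
- *(b) the inputs are independent and uniform on $S^{d-1}$, where $\log^3n\le d\le n$.*

*For suitable $b$ and $A$, any labels $y\in[-1,1]^n$ and any $\zeta\in(0,1/2)$, normalized SGD reaches*
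$$\max_i|f_\theta(x_i)-y_i|\le\zeta$$
*in total time $d\,n^{1+o(1)}\log(1/\zeta)$, with probability at least $0.9$. In case (a) the width is $n^{5/(1-\rho)+o(1)}$. In case (b) the network has $m(d+1)=n^{1+o(1)}$ parameters.*

Thus case (b) keeps the network size of [Dan20], up to a factor $n^{o(1)}$, and lowers the time from about $n^2$ to about the input size $nd$.

## 5 Overview of Techniques

**High-level approach.** A table describes about $e^{b^2/2}$ neurons with only $e^{O(b^{4/3})}$ keys. Sorting the keys by their inner products with $x$ lets us list the firing neurons quickly. Training destroys the product structure, but the neurons move so little that a slightly longer list, computed from the initial keys, always suffices. For the same reason, SGD behaves like an iterative kernel method on the initial gradient features.

**Firing neurons as samples.** The density of $\mathcal N(bx,I)$ with respect to $\mathcal N(0,I)$ is $e^{b\langle w,x\rangle-b^2/2}$. This is a mixture of the indicators $\mathbf 1\{\langle w,x\rangle>s\}$, which are the derivatives of the neurons with respect to their biases, up to sign. After a reweighting that does not depend on $x$, the neurons that fire on $x$ therefore act as samples of $bx+\xi$. Storing $g(w_r)$ in neuron $r$ estimates $S_bg(x)$.

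**Dependence within a table.** The number of firing neurons is heavy-tailed, and a variance bound would lose a polynomial factor in $n$. We instead dominate the estimate by a partition function that factors over the $J$ blocks. Its moment of order $1+b^{-2/3}$ is at most $3^J$. Hence $n^{o(1)}$ tables suffice.

**The width threshold.** Memorization reduces to decoding $i$ from $bx_i+\xi$. By Slepian's inequality, the hardest separated set is a cluster with all inner products equal to $\rho$. This costs a factor $1-\rho$ in the exponent. Conversely, a randomly placed cluster activates only $n^{1-\Omega(1)}$ neurons of any narrower sparse network, and the others never receive a gradient.

## 6 Conclusion

A two-layer ReLU network can be trained by SGD in almost linear time from a data-independent initialization. This is compatible with optimal exponents for the sample size in learning, for the width in sparse memorization, and for the parameter count on random data.

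Our upper bounds use dependent neurons and the kernel regime, and their constants are far from practical. We do not know whether independent Gaussian neurons allow the same running time at almost linear width. We also do not know whether SGD can interpolate exactly, in this time, at width exponent $1/(1-\rho)$.

# Appendix

**Roadmap.** Section A lists standard tools. Section B bounds the cost of a step, and Section C proves concentration for the product initialization. Sections D, E and F prove the results on learning, memorization and interpolation.

## A Notations and Probability Tools

**Notations.** Let $z_r(x)=\langle\theta_r(0),\tilde x\rangle$, and let $V=A(\theta-\theta(0))$ be the rescaled displacement. Define
$$\phi_V(x)=A^{-1}\nabla_\theta f_\theta(x)=\big(a_r\mathbf 1\{\langle\theta_r,\tilde x\rangle>0\}\,\tilde x\big)_{r\in[m]}.$$
Thus $\phi_0$ is the feature map at initialization. Note that $\|\tilde x\|^2=2$. We also define
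$$C(x)=\{r:z_r(x)>-1\},\qquad B_\omega(x)=|\{r:|z_r(x)|\le\omega\}|.$$
For $w\sim\mathcal N(0,I_d)$ and a unit vector $x$, the Gaussian change of measure gives
$$S_bg(x)=\mathbb E\big[g(w)e^{b\langle w,x\rangle-b^2/2}\big].\tag{2}$$

**Lemma A.1 (Tail bounds).** *Let $Z\sim\mathcal N(0,1)$ and $\tau\ge0$.*

- *$\Pr[Z>\tau]\le e^{-\tau^2/2}$. If $\tau\ge1$, then $\Pr[Z>\tau]\ge e^{-\tau^2/2}/(6\tau)$.*
- *If $x$ is uniform on $S^{d-1}$ and $\|v\|=1$, then $\Pr[\langle v,x\rangle>\tau]\le e^{-d\tau^2/2}$.*
- *(Hoeffding) An average of $k$ independent variables in $[-1,1]$ exceeds its mean by $\tau$ with probability at most $e^{-k\tau^2/2}$.*
- *(Chernoff) If $X$ is binomial and $k\ge6\,\mathbb EX$, then $\Pr[X\ge k]\le2^{-k}$.*

**Lemma A.2 ([DS01]).** *For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix are within $\sqrt k+\tau$ of $\sqrt d$, except with probability $2e^{-\tau^2/2}$.*

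**Lemma A.3 ([Sle62]).** *Let $X,X'$ be centered Gaussian vectors with unit variances and $\mathbb EX_iX_j\le\mathbb EX'_iX'_j$ for all $i,j$. Then $\max_iX_i$ stochastically dominates $\max_iX'_i$.*

**Lemma A.4 (Sauer).** *The functions $\mathbf 1\{\langle v,\cdot\rangle>0\}$, $v\in\mathbb R^p$, realize at most $(n+1)^p$ patterns on $n$ points.*

## B The Cost of One Step

We first count the neurons that can fire.

**Lemma B.1.** *For a fixed unit vector $x$ and $0<\omega\le1$, we have $\mathbb E|C(x)|\le K$ and $\mathbb EB_\omega(x)\le\omega K$.*

*Proof.* A neuron counted by either quantity has $\langle w_r(0),x\rangle\ge b-c-1$. By (1), the expected number of such neurons is at most
$$2LM\,e^{-(b-c-1)^2/2}\le2L\,2^Je^{b(c+1)}=e^{12b^{4/3}+O(b)}\le K.$$
The shift is independent of the weight and has density $1/(2c)$. Conditionally on the weight, the event $|z_r(x)|\le\omega$ therefore has probability at most $\omega/c\le\omega$. ∎

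**Lemma B.2.** *Initialization takes time $O(dK)$. If $\max_r\|V_r\|\le A/\sqrt2$, then $f_\theta(x)$ can be computed exactly, and one step of either algorithm can be performed, in time $O(b^2d\,(K+|C(x)|))$. For $x$ independent of the initialization, this bound has expectation $O(dK^2)$.*

*Proof.* Since $b^2/(2J)\le b^{4/3}/2$, there are $LJD\le K$ keys.

Given $x$, compute the score $\langle k_{j,i},x\rangle/\sqrt J$ of every key, and sort each block in decreasing order. Fix a table. Call a prefix $(\alpha_1,\dots,\alpha_j)$ *viable* if its total score, plus the best score of each remaining block, exceeds $s-1$.

Run a depth-first search over viable prefixes, scanning each block until the first extension that is not viable. Every viable prefix extends to a tuple in $C(x)$ and causes at most one failed test. Thus the search lists $C(x)$, with the values $z_r(x)$, in total time $O(J(L+|C(x)|))$.

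The current preactivation of neuron $r$ is $z_r(x)+\langle V_r,\tilde x\rangle/A$, and the second term is at most $1$. Hence only neurons of $C(x)$ contribute to the output or the gradient. We keep the nonzero $V_r$ in a balanced search tree, where each access costs $O(d+\log m)=O(d+b^2)$. The last claim follows from Lemma B.1. ∎

Next we compare the network with its linearization.

**Lemma B.3.** *Suppose that $\|V_r\|\le R$ and $\|U_r\|\le R$ for all $r$. Let $\omega=\sqrt2R/A$. Then*
$$|f_\theta(x)-\langle V,\phi_V(x)\rangle|\le\sqrt2R\,B_\omega(x),\qquad |\langle U,\phi_V(x)-\phi_0(x)\rangle|\le\sqrt2R\,B_\omega(x).$$
*If $B_\omega(x)=0$, then $\phi_V(x)=\phi_0(x)$.*

*Proof.* Write $z_r=z_r(x)$ and $\Delta_r=\langle V_r,\tilde x\rangle/A$, so that $|\Delta_r|\le\omega$. Neuron $r$ can change its firing status only if $|z_r|\le\omega$. This gives the last two claims. Since $f_{\theta(0)}=0$,
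$$f_\theta(x)-\langle V,\phi_V(x)\rangle=A\sum_ra_r\big(\sigma(z_r+\Delta_r)-\sigma(z_r)-\Delta_r\mathbf 1\{z_r+\Delta_r>0\}\big).$$
A summand vanishes unless the status changes. In that case its absolute value is $|z_r|\le\omega$. ∎

## C Concentration for the Product Initialization

Fix a unit vector $x$ and one table. Define
$$Z=\frac1M\sum_{\alpha}e^{b\langle w_\alpha,x\rangle-b^2/2},\qquad\gamma=b^{-2/3}.$$
We bound a fractional moment of $Z$, as is done for multiplicative cascades [KP76].

**Lemma C.1.** $\mathbb EZ^{1+\gamma}\le3^J$.

*Proof.* Let $\beta=b/\sqrt J$, so that $\gamma\beta\le1$ and $D\ge e^{\beta^2/2}$. The variable $Z$ is a product of $J$ independent copies of
$$\bar X=\frac1D\sum_{i=1}^DX_i,\qquad X_i=e^{\beta G_i-\beta^2/2},$$
where the $G_i$ are independent standard Gaussians. We have
$$
\begin{aligned}
\mathbb E\bar X^{1+\gamma}
&=\mathbb E[X_1\bar X^\gamma]\\
&\le D^{-\gamma}\,\mathbb EX_1^{1+\gamma}+\mathbb EX_1\cdot\mathbb E\Big(\frac1D\sum_{i\ge2}X_i\Big)^\gamma\\
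&\le e^{-\gamma\beta^2/2}e^{\gamma(1+\gamma)\beta^2/2}+1\\
&\le e^{1/2}+1\le3 .
\end{aligned}
$$
The first step uses symmetry. The second uses $(u+v)^\gamma\le u^\gamma+v^\gamma$ and independence. The third uses $\mathbb EX_i=1$ and Jensen's inequality. ∎

We now construct the predictor against which SGD is compared.

**Lemma C.2.** *For every measurable $g:\mathbb R^d\to[-1,1]$, there is a vector $U$, depending only on $g$ and the initialization, such that*

1. *$\max_r\|U_r\|\le1$ and $\mathbb E\|U\|^2\le\|g\|_b^2$;*
2. *$\mathbb E|\langle U,\phi_0(x)\rangle-S_bg(x)|\le\varepsilon/4$ for every unit vector $x$.*

*Moreover, the probability that no neuron initially fires on a fixed $x$ is at most $\exp(-L^{3/4}/2)$.*

*Proof.* All weights and shifts in this proof are the initial ones. Set
$$U_r=-a_ru_re_{d+1},\qquad u_r=\frac{cb}{LM}\,e^{bs_r-b^2/2}\,g(w_r).$$

*Norm.* Since $s_r\le b+c$ and $M\ge e^{b^2/2}$, we have $|u_r|\le cb\,e^{bc}/L\le1$. Likewise,
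$$\mathbb E\|U\|^2\le\frac{2c^2b^2e^{b^2+2bc}}{LM}\,\mathbb Eg(w)^2\le\frac{2c^2b^2e^{2bc}}{L}\|g\|_b^2\le\|g\|_b^2,$$
where $w\sim\mathcal N(0,I_d)$ and the last step uses $2bc=4b^{4/3}$.

*Mean.* The value $\langle U,\phi_0(x)\rangle$ is the average of $L$ independent copies of
$$Y=\frac{2cb}{M}\sum_\alpha g(w_\alpha)\,e^{bs-b^2/2}\,\mathbf 1\{\langle w_\alpha,x\rangle>s\}.$$
Integrating over $s$ gives $\mathbb EY=\mathbb E[g(w)\psi(\langle w,x\rangle)]$, where
$$\psi(z)=\int_{b-c}^{b+c}b\,e^{bs-b^2/2}\,\mathbf 1\{s<z\}\,ds .$$
For all $z$ we have $0\le\psi(z)\le e^{bz-b^2/2}$. For $|z-b|\le c-1$ we have
$$\psi(z)=(1-e^{-b(z-b+c)})\,e^{bz-b^2/2}\ge(1-e^{-b})\,e^{bz-b^2/2}.$$
Under the change of measure in (2), $\langle w,x\rangle$ has law $\mathcal N(b,1)$. Therefore
$$|\mathbb EY-S_bg(x)|\le e^{-b}+2e^{-(c-1)^2/2}\le\varepsilon/8.\tag{3}$$

*Fluctuations.* Since $e^{bs}\mathbf 1\{z>s\}\le e^{bz}$, we have $|Y|\le2cbZ$. Let $\Lambda=L^{1/4}$ and $Y'=Y\mathbf 1\{|Y|\le\Lambda\}$. By Lemma C.1,
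$$\mathbb E|Y-Y'|\le\Lambda^{-\gamma}\,\mathbb E|Y|^{1+\gamma}\le e^{-2.5b^{2/3}}(2cb)^2\,3^J\le\varepsilon/32,\tag{4}$$
where the last step uses $\log3<1.1$. The average of $L$ copies of $Y'$ has standard deviation at most $\Lambda/\sqrt L$. Thus
$$\mathbb E|\langle U,\phi_0(x)\rangle-\mathbb EY|\le\varepsilon/16+L^{-1/4}\le\varepsilon/8.$$
Together with (3), this proves the second claim.

*Coverage.* Take $g=1$. By (3) and (4), $\mathbb EY'\ge1/2$, so $\Pr[Y>0]\ge1/(2\Lambda)$. If $Y>0$, some neuron of the table fires on $x$. The $L$ tables are independent, so they all fail with probability at most $e^{-L/(2\Lambda)}$. ∎

## D Learning Results

### D.1 Proof of Theorem 4.1

Let $R=T$ for plain SGD and $R=1$ for the projected variant. In both cases $A=K^2R^2$. Put $\omega=\sqrt2R/A\le1$.

Write $f_t=f_{\theta(t)}$, $\ell'_t=\ell'(f_t(x_t),y_t)$ and $\varphi_t=\phi_{V(t)}(x_t)$. The update is
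$$V(t+1)=V(t)-\eta\,\ell'_t\,\varphi_t,$$
followed in the variant by projection onto $\{\max_r\|V_r\|\le1\}$. Each step moves each $V_r$ by at most $\sqrt2\eta\le1$. Hence $\|V_r(t)\|\le R$ throughout, and Lemma B.2 gives the time bounds. Only neurons in $C(x_t)$ can fire, so $\|\varphi_t\|^2\le2|C(x_t)|$.

Let $U$ be given by Lemma C.2. Convexity of the loss and Lemma B.3 give
$$
\begin{aligned}
\ell(f_t(x_t),y_t)-\ell(\langle U,\phi_0(x_t)\rangle,y_t)
&\le\ell'_t\,\big(f_t(x_t)-\langle U,\phi_0(x_t)\rangle\big)\\
&\le\ell'_t\,\langle V(t)-U,\varphi_t\rangle+3R\,B_\omega(x_t).
\end{aligned}
$$
As in the analysis of online gradient descent [Zin03], expanding the square gives
$$\ell'_t\,\langle V(t)-U,\varphi_t\rangle\le\frac{\|V(t)-U\|^2-\|V(t+1)-U\|^2}{2\eta}+\eta\,|C(x_t)|.$$
This also holds with projection, because the constraint set is convex and contains $U$.

We average over $t$ and take expectations. The example $(x_t,y_t)$ is independent of the initialization and of $V(t)$. Lemmas B.1 and C.2, and the Lipschitz property of $\ell$, yield
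$$\mathbb E\,\mathrm{Risk}(\hat f)\le\mathrm{Risk}(S_bg)+\frac\varepsilon4+\frac{\|g\|_b^2}{2\eta T}+\eta K+3R\omega K.$$
Now $\eta K=\varepsilon/4$, $3R\omega K=3\sqrt2/K\le\varepsilon/4$, and $1/(2\eta)\le K^2$. This proves the risk bound.

For $T=n=\lceil K^3e^{b^2/2}\rceil$, the term $K^2\|g\|_b^2/T$ is at most $1/K\le\varepsilon$. Since $b^2\le2\log n$, we have $K=\exp(O(\log^{2/3}n))$. ∎

### D.2 Proof of Theorem 4.2

There are $N$ unit vectors $x_1,\dots,x_N$ with pairwise inner products at most $1/b$. Indeed, random vectors fail with probability at most $N^2e^{-d/(2b^2)}<1$.

For $y\in\{\pm1\}^N$, let $P_y$ be uniform on the pairs $(x_i,y_i)$. Let $g(w)=y_j$, where $j$ maximizes $\langle w,x_j\rangle$. For $w=bx_i+\xi$, the maximizer is $i$ unless $\langle\xi,x_i\rangle\le-2$, or $\langle\xi,x_j\rangle\ge b-3$ for some $j\ne i$. These events have total probability at most $0.023+1/40<0.05$. Hence $\mathrm{Risk}(S_bg)\le0.1$ under $P_y$.

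Now draw $y$ uniformly. If the learner uses at most $N/8$ examples, the test index is unseen with probability at least $7/8$. Its label is then independent of the prediction, so the expected risk is at least $7/8$.

In the second case, fix the seed. There are at most $2^{N/8+1}$ possible predictors. By Hoeffding's inequality, a fixed predictor has fewer than $N/4$ sign errors with probability at most $e^{-N/8}$. A sign error costs at least $1$. A union bound shows that the expected risk is at least $1/4-o(1)$ as $b\to\infty$.

In both cases, some $y$ has expected excess risk at least $1/8$. ∎

## E Memorization Results

### E.1 Upper bound

We first show that separated points can be decoded from noise. The identity at the start of the proof is classical in signal design [Bal61].

**Lemma E.1.** *Let the inputs be $\rho$-separated, and suppose that $b\sqrt{1-\rho}\ge\sqrt{2\log n}+2c$. Let $j(w)$ be the index that maximizes $\langle w,x_j\rangle$. Then*
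$$p:=\frac1n\sum_{i=1}^n\Pr[j(bx_i+\xi)=i]\ge1-2\varepsilon^2.$$

*Proof.* By (2),
$$p=\frac{e^{-b^2/2}}{n}\,\mathbb E\exp\Big(b\max_j\langle w,x_j\rangle\Big).$$
Let $G_0,\dots,G_n$ be independent standard Gaussians, and let $b'=b\sqrt{1-\rho}$. Apply Lemma A.3 with $X'_j=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_j$, and integrate out $G_0$. This gives
$$p\ge\frac{e^{-b'^2/2}}{n}\,\mathbb E\exp\Big(b'\max_{j\ge1}G_j\Big)=\Pr\Big[G_1+b'>\max_{j\ge2}G_j\Big].$$
The equality is the first identity applied to orthonormal vectors. The last event fails with probability at most
$$\Pr[G_1\le-c]+n\Pr[G_2\ge\sqrt{2\log n}+c]\le2e^{-c^2/2}=2\varepsilon^2.\qquad∎$$

**Proof of Theorem 4.3.** Let $b$ solve $b\sqrt{1-\rho}=\sqrt{2\log n}+4b^{1/3}$. Then
$$\frac{b^2}2=\frac{\log n}{1-\rho}+O(\log^{2/3}n).$$
The width follows from (1), and the sparsity follows from Lemma B.1.

Let $P$ be uniform on the training set, and define
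$$g(w)=y_{j(w)}\,\mathbf 1\Big\{\max_j\langle w,x_j\rangle>b-c\Big\}.$$
By Lemma E.1,
$$\mathrm{Risk}(S_bg)\le2(1-p)+e^{-c^2/2}\le5\varepsilon^2\le\varepsilon.$$
A union bound gives
$$\|g\|_b^2\le e^{b^2/2}\cdot n\,e^{-(b-c)^2/2}\le n\,e^{bc}.$$
Apply Theorem 4.1 with $T=\lceil nK^3\rceil$. The expected error is at most $2\varepsilon+e^{bc}/K\le3\varepsilon$, and $\varepsilon\le e^{-\log^{1/3}n}$. The expected time is $O(dnK^5)$. ∎

**Proof of Corollary 4.5.** Let $k=\lceil\log^3n\rceil$. Draw $v_1,\dots,v_k$ independently from $\mathcal N(0,2\delta^{-2}\log n\cdot I_d)$, and map
$$x\mapsto k^{-1/2}\big(\cos\langle v_j,x\rangle,\ \sin\langle v_j,x\rangle\big)_{j\in[k]}.$$
The images are unit vectors. For distinct training inputs $x,x'$, their inner product is $k^{-1}\sum_j\cos\langle v_j,x-x'\rangle$, which has mean at most $1/n$. By Hoeffding's inequality, it exceeds $4/\log n$ with probability at most $n^{-4}$.

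Thus the images are $(4/\log n)$-separated with probability $1-o(1)$. Compute them once, and apply Theorem 4.3 in dimension $2k$. ∎

### E.2 Lower bound

We first bound the probability that a neuron fires somewhere on a cluster.

**Lemma E.2.** *Let $X_1,\dots,X_n$ be jointly Gaussian and standard, with all pairwise correlations equal to $\rho'\in(0,1)$. For $u\in(0,1)$, put $q=u/(1-\rho'+\rho'u)\in(0,1)$. Then for $\tau\ge0$,*
$$\Pr\Big[\max_iX_i>\tau\Big]\le n^ue^{-q\tau^2/2}.$$

*Proof.* Write $X_i=\sqrt{\rho'}\,G_0+\sqrt{1-\rho'}\,G_i$. For $\lambda\ge0$,
$$\Pr\Big[\max_iX_i>\tau\Big]\le e^{-u\lambda\tau}\,\mathbb E\Big(\sum_ie^{\lambda X_i}\Big)^u\le e^{-u\lambda\tau}\,e^{u^2\lambda^2\rho'/2}\,\big(ne^{\lambda^2(1-\rho')/2}\big)^u.$$
The first step is Markov's inequality. The second is Jensen's inequality conditionally on $G_0$. Take $\lambda=\tau/(1-\rho'+\rho'u)$. ∎

**Proof of Theorem 4.4.** Choose $\rho'\in(0,\rho)$ with $\mu(1-\rho')<1$. Then choose $u\in(0,1)$ with $1-\rho'+\rho'u>\mu(1-\rho')$. With $q$ as in Lemma E.2, define $\kappa$ by
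$$4\kappa=1-u-\mu(1-q)=(1-u)\Big(1-\frac{\mu(1-\rho')}{1-\rho'+\rho'u}\Big)>0.$$

*The data.* Let $d=\lceil\log^4n\rceil$. Draw independent vectors $\xi_0,\dots,\xi_n\sim\mathcal N(0,I_d)$, and put
$$h_i=\sqrt{\rho'}\,\xi_0+\sqrt{1-\rho'}\,\xi_i,\qquad x_i=h_i/\|h_i\|.$$
The labels are independent uniform signs.

Let $\nu=1/\log n$. Let $\mathcal E$ be the event that each of the vectors $h_i$ and $h_i\pm h_j$, $i\ne j$, has norm within a factor $1\pm\nu$ of its root mean square norm. By Lemma A.2 with $k=1$, the probability that $\mathcal E$ fails is $e^{-\Omega(\log^2n)}$. On $\mathcal E$, polarization gives $\langle x_i,x_j\rangle=\rho'+O(\nu)\le\rho$.

*One neuron.* Fix a neuron $(w,s)$. Let $p$ be the probability that it fires on $x_1$, which is uniform on the sphere. Let $\pi$ be the probability that $\mathcal E$ holds and it fires on some $x_i$. We claim that, uniformly over neurons,
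$$\pi\le n^{u+o(1)}p^q+n^{-\mu}.\tag{5}$$

If $w=0$, then $\pi\le p$ and $p\in\{0,1\}$, so (5) holds. Otherwise, put $\tau=s\sqrt d/\|w\|$ and $X_i=\langle w,h_i\rangle/\|w\|$. The neuron fires on $x_i$ exactly when $X_i>\tau\|h_i\|/\sqrt d$. There are three cases.

- If $\tau\le1$, then $p\ge\Pr[X_1>2]-o(1)=\Omega(1)$, and (5) holds because $\pi\le1$.
- If $\tau>2\sqrt{(\mu+1)\log n}$, then $\pi\le n\,e^{-(1-\nu)^2\tau^2/2}\le n^{-\mu}$.
- In the remaining case, $\nu\tau^2=O(1)$. Lemma A.1 gives
$$p\ge\Pr[X_1>(1+\nu)\tau]-e^{-\Omega(\log^2n)}\ge n^{-o(1)}e^{-\tau^2/2}.$$
Lemma E.2 then gives $\pi\le n^ue^{-q(1-\nu)^2\tau^2/2}\le n^{u+o(1)}p^q$.

*Few neurons fire.* Call a neuron *live* if it initially fires on some training input. The sparsity assumption gives $\mathbb E\sum_rp_r\le n^\kappa$. By (5) and Jensen's inequality, the expected number of live neurons on $\mathcal E$ is at most
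$$1+n^{u+o(1)}\,n^{\mu(1-q)}\,n^{\kappa q}\le n^{1-3\kappa+o(1)}.$$
By Markov's inequality, with probability $1-o(1)$ there are at most $k=\lfloor n^{1-2\kappa}\rfloor$ live neurons. After gradient-based training, the network then agrees on the training inputs with a network of width $k$.

*Counting.* Condition on the inputs. By Lemma A.4, networks of width $k$ have at most $(n+1)^{k(d+1)}$ firing patterns. Given the pattern, the outputs are linear in $k(d+1)+1$ coefficients, allowing for an output bias. A second use of Lemma A.4 bounds the number of output sign patterns by
$$(n+1)^{2k(d+1)+1}=\exp(n^{1-2\kappa+o(1)}).$$
The labels are independent of the inputs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, every such pattern disagrees with at least a $1/2-n^{-\kappa/2}$ fraction of the labels. ∎

## F Interpolation Results

Let $S_r$ be the set of indices $i$ such that neuron $r$ initially fires on $x_i$. We use two conditions.

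- **(I)** Every index lies in some $S_r$.
- **(II)** For every $r$, the Gram matrix of $(x_i)_{i\in S_r}$ is at least $\frac12I$.

### F.1 Verifying the conditions

**Lemma F.1.** *In case (a) of Theorem 4.6, let $b^2=10\log n/(1-\rho)$. In case (b), let $b>c$ solve*
$$(b-c)^2/2=\log(n/d)+\log^{2/3}n.$$
*Then the network has the size stated in Theorem 4.6, and (I) and (II) hold with probability $1-o(1)$.*

*Proof.* In both cases, $\log^{1/3}n\le b=O(\sqrt{\log n})$. The sizes follow from (1), using $b^2/2\le(b-c)^2/2+bc$ in case (b). By Lemma C.2, condition (I) fails with probability at most $n\exp(-L^{3/4}/2)=o(1)$.

*Case (a).* A neuron that fires on both $x_i$ and $x_j$ has $\langle w,x_i+x_j\rangle>2(b-c)$, and $\|x_i+x_j\|^2\le2+2\rho$. The probability that this happens for some neuron and some pair is at most
$$mn^2e^{-(b-c)^2/(1+\rho)}=n^{2-5/(1+\rho)+o(1)}=o(1).$$
Otherwise $|S_r|\le1$ for all $r$, and (II) holds.

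*Case (b).* Let $k=\lfloor d/(400\log n)\rfloor=\Omega(\log^2n)$. Write $x_i=h_i/\|h_i\|$ with standard Gaussian $h_i$. By Lemma A.2, with probability $1-o(1)$, all $\|h_i\|$ are at most $1.1\sqrt d$. Every $k$ of the $h_i$ form a matrix with least singular value at least $0.8\sqrt d$, except with probability $2n^ke^{-d/200}=o(1)$. Since $(0.8/1.1)^2>1/2$, it remains to show that $|S_r|\le k$ for all $r$.

Since $m\le n^2$ and $d\ge\log^3n$, Lemma A.2 shows that all initial weights have norm at most $\sqrt d\,(1+4/\log n)$ with probability $1-o(1)$. Condition on such an initialization. Then $|S_r|$ is binomial, and by Lemma A.1 its mean is at most
$$n\exp\Big(-\frac{(b-c)^2}{2(1+4/\log n)^2}\Big)=O\big(d\,e^{-\log^{2/3}n}\big)\le k/6.$$
The Chernoff bound gives $\Pr[\max_r|S_r|\ge k]\le m2^{-k}=o(1)$. ∎

### F.2 Proof of Theorem 4.6

Take $b$ from Lemma F.1, and set
$$A=K^2n^2,\qquad R=2\sqrt{2n},\qquad\omega=\sqrt2R/A.$$
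By Lemma B.1, $B_\omega(x_i)=0$ for all $i$, except with probability $n\omega K=o(1)$. We work on this event, together with (I) and (II). None of these events involves the labels.

*Spectral gap.* Write $\varphi_i=\phi_0(x_i)$, and let $n_i\ge1$ be the number of sets $S_r$ that contain $i$. Then $\|\varphi_i\|^2=2n_i$. For every $v\in\mathbb R^n$, condition (II) gives
$$\Big\|\sum_iv_i\varphi_i\Big\|^2=\sum_r\Big\|\sum_{i\in S_r}v_i\tilde x_i\Big\|^2\ge\frac12\sum_in_iv_i^2=\frac14\sum_iv_i^2\|\varphi_i\|^2.\tag{6}$$
In particular, the Gram matrix of the $\varphi_i$ is at least $\frac12I$. Their span therefore contains a vector $V^*$ with $\langle V^*,\varphi_i\rangle=y_i$ for all $i$, and $\|V^*\|^2\le2n$.

*The kernel does not change.* Suppose that $\|V(t)\|\le R$. By Lemma B.3, the next step is
$$V(t+1)=V(t)-\frac{\langle V(t)-V^*,\varphi_i\rangle}{\|\varphi_i\|^2}\,\varphi_i .$$
This applies an orthogonal projection to $V(t)-V^*$. By induction, $\|V(t)-V^*\|\le\|V^*\|$, and hence $\|V(t)\|\le R$, for all $t$. Thus training coincides with the randomized Kaczmarz method [SV09].

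*Linear convergence.* By (6), the Gram matrix of the vectors $\varphi_i/\|\varphi_i\|$ is at least $\frac14I$. The error $V(t)-V^*$ lies in their span, so
$$
\begin{aligned}
\mathbb E\big[\|V(t+1)-V^*\|^2\mid V(t)\big]
&=\|V(t)-V^*\|^2-\frac1n\sum_i\frac{\langle V(t)-V^*,\varphi_i\rangle^2}{\|\varphi_i\|^2}\\
&\le\Big(1-\frac1{4n}\Big)\|V(t)-V^*\|^2 .
\end{aligned}
$$
Since $\|\varphi_i\|^2\le2m$, it follows that
$$\mathbb E\max_i|f_{\theta(T)}(x_i)-y_i|^2\le4mn\,e^{-T/(4n)}.$$
Take $T=\lceil4n\log(400mn/\zeta^2)\rceil$. By Markov's inequality, the error exceeds $\zeta$ with probability at most $0.01$.

*Time.* The cost bounds of Lemma B.2, summed over the $T$ sampled inputs, have expectation $O(dK^2T)$. Their sum exceeds $100$ times its expectation with probability at most $0.01$. Finally, $dK^2T=d\,n^{1+o(1)}\log(1/\zeta)$, and the total failure probability is at most $0.02+o(1)<0.1$. ∎
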